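# Separating risk aversion from model uncertainty: an inverse problem for exponential indifference prices with transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be recovered from the indifference prices of an investor with exponential utility and a possibly nondominated set of priors. Time is discrete, proportional transaction costs are strictly positive, and there is no arbitrage of the second kind. Sets of priors are convex and rectangular. Suppose that two investors in the same market quote the same price for every bounded cash claim, and that asset prices have finite one-step upper expectations for one of them. We prove that either both quote the superhedging price, or they have the same risk aversion, the same value function and a common optimal strategy for every endowment. All three conclusions can fail without transaction costs, and the first moment cannot be replaced by moments of lower order. We also describe the priors that can be added to a single model without changing its prices, and we identify the priors in a class of models with volatility uncertainty.

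*MSC classification:* 91B16, 60G42, 91G20, 94A17.

## 1. Introduction

Utility indifference pricing, introduced by Hodges and Neuberger [13], is a standard way to value claims that cannot be replicated. For exponential utility, convex duality expresses the price through expectations under martingale measures, penalized by relative entropy; see [10].

Two extensions of this theory concern us. With proportional transaction costs, consistent price systems take the place of martingale measures; see [19] for a discrete-time treatment. With model uncertainty, the entropy is minimized over a set $\mathcal P$ of priors. In the nondominated framework of [6], the frictionless duality is due to Bartl [2], and the limit of large risk aversion is studied in [2, 4]. Deng, Tan and Yu [11] combine the two extensions. They use the randomization of [5], which turns transaction costs into additional model uncertainty.

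In the model of [11], a price reflects the bid–ask spread, the set $\mathcal P$ and the risk aversion $\gamma$. Randomization disguises the first ingredient as the second. In frictionless portfolio choice, the second is known to imitate the third [1, 17]. Moreover, $\mathcal P$ and $\gamma$ enter the price only through the robust entropy divided by $\gamma$, restricted to pricing measures and taken up to an additive constant. The objective of this paper is to decide whether, in a given market, the prices nevertheless tell $\gamma$ and $\mathcal P$ apart.

We make three contributions. First, Theorem 1 shows that positive transaction costs, however small, separate the two under a conditional first moment condition. Unless the investor quotes the superhedging price, her prices for bounded cash claims determine her risk aversion and her entire value function. No domination or compactness of $\mathcal P$ is needed. Second, Theorem 2 shows that this fails in a frictionless market with three states. It also fails at every level of transaction costs for a stock with finite moments of all orders below one. Finally, Corollaries 1 and 2 say what is revealed about the priors of an investor with a single model, and of an investor facing bounded volatility uncertainty.

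The closest identification results that we know are those of Kübler and Polemarchakis [15] on beliefs, and of Polemarchakis, Selden and Song [18] on smooth ambiguity preferences. Their data are asset demands in frictionless markets as asset prices vary. Here the market is fixed and no trade is observed.

Our proof borrows two ideas. One is the chain rule for penalties of time-consistent functionals [12], proved for the robust entropy in [2]. The other is the first-order condition for reverse information projections [8, 16]. The new steps are a rigidity property of the entropy distance to a convex set (Proposition 1) and a local modification of consistent price systems that allows us to apply it at each date.

Section 2 presents the model and Section 3 states the results. Section 4 contains the proofs, and the Appendix contains the two counterexamples.

**Notation.** We write $\mathfrak B(E)$ for the Borel probability measures on a Polish space $E$. A set is $\mathcal P$-polar if it lies in a universally measurable set that is null for every $P\in\mathcal P$, and "q.s." means outside a polar set. We write $Q\lll\mathcal P$ if $Q\ll P$ for some $P\in\mathcal P$. Expectations follow the convention $\infty-\infty=-\infty$. Relative entropy is denoted by $\mathcal E(Q,P)$, and $\mathcal E(Q,\mathcal P):=\inf_{P\in\mathcal P}\mathcal E(Q,P)$. We use the Gibbs formula $\mathcal E(Q,P)=\sup_f\{\mathbb E^Q[f]-\log\mathbb E^P[e^f]\}$. Suprema over $f$ always run over bounded Borel functions.

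## 2. Market model and problem formulation

We work in the setting of [11], without statically traded options.

### 2.1. Market model and preliminaries

**The market.** Let $\Omega_1$ be Polish, $\Omega_t:=\Omega_1^t$ and $\Omega:=\Omega_T$, with $\Omega_0$ a singleton. Let $\mathcal F_t$ be the universal completion of the Borel $\sigma$-field of $\Omega_t$. There are $d\ge2$ assets, the last being cash. The solvency cone $K_t\supset\mathbb R^d_+$ is a Borel measurable random closed convex cone on $\Omega_t$, with dual cone $K_t^*$. Put
$$B_t:=\{y\in\operatorname{int}K_t^*:\ y^d=1\}.$$
The following is assumed throughout, except in Theorem 2(i).

**Assumption 1.** For all $t$ and $\omega$, we have $K_t^*\cap\partial\mathbb R^d_+=\{0\}$ and $\operatorname{int}K_t^*\ne\emptyset$. There are Borel selectors $S_t$ of $B_t$ and a constant $c>1$ such that $c^{-1}S_t^i\le y^i\le cS_t^i$ for all $y\in B_t$ and $i\le d$.

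Thus $B_t$ is the open bid–ask region. It is nonempty and open in the hyperplane $\{y^d=1\}$, which expresses that costs are strictly positive. Balls contained in $B_t$ are understood within this hyperplane.

**The priors.** A *family of priors* is a set
$$\mathcal P=\{P_0\otimes\cdots\otimes P_{T-1}:\ P_t\text{ is a universally measurable selector of }\mathcal P_t\},$$
where the sets $\mathcal P_t(\omega)\subset\mathfrak B(\Omega_1)$, $\omega\in\Omega_t$, are nonempty and convex, and $\mathcal P_t$ has analytic graph.

The condition $\mathrm{NA}_2(\mathcal P)$ requires that, for $t<T$ and $\mathcal F_t$-measurable $\zeta$, the relation $\zeta\in K_{t+1}$ q.s. implies $\zeta\in K_t$ q.s. It depends on $\mathcal P$ only through its polar sets.

Let $\mathcal S(\mathcal P)$ be the set of strictly consistent price systems. These are the pairs $(Q,Z)$ where $Q\lll\mathcal P$ and $Z$ is a $Q$-martingale with $Z_t\in B_t$ $Q$-a.s. for all $t$.

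### 2.2. Indifference prices and known results

An *investor* is a pair $(\mathcal P,\gamma)$, where $\gamma>0$ and $\mathcal P$ is a family of priors satisfying $\mathrm{NA}_2(\mathcal P)$. For Borel $\xi:\Omega\to\mathbb R^d$, let $\mathcal A(\xi)$ consist of the adapted processes $\eta$ with $\eta_t\in-K_t$ q.s. and $(\xi+\sum_t\eta_t)^i=0$ for $i<d$. Define
$$V(\xi):=\sup_{\eta\in\mathcal A(\xi)}\inf_{P\in\mathcal P}\mathbb E^P\Big[-\exp\Big(-\gamma\big(\xi+\textstyle\sum_t\eta_t\big)^d\Big)\Big],\qquad \rho(\xi):=\frac1\gamma\log\big(-V(-\xi)\big).$$
The number $\rho(0)$ is finite (see Section 4.1), and the seller's indifference price is
$$\pi_\gamma(\xi):=\rho(\xi)-\rho(0).$$
A real function $f$ is identified with the cash claim $(0,\dots,0,f)$. The superhedging price $\pi(\xi)$ is the infimum of the cash amounts $x$ such that $x+\sum_t\eta_t-\xi\in K_T$ q.s. for some adapted $\eta$ with $\eta_t\in-K_t$ q.s.

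We use three known results, valid for every investor and every Borel $\xi$.

**(R1)** [11, Theorem 1]. The supremum defining $V(\xi)$ is attained, and
$$\rho(\xi)=\sup\big\{\mathbb E^Q[\xi\cdot Z_T]-\gamma^{-1}\mathcal E(Q,\mathcal P)\big\}.$$
The supremum runs over $(Q,Z)\in\mathcal S(\mathcal P)$ with $\mathbb E^Q[(\xi\cdot Z_T)^-]+\mathcal E(Q,\mathcal P)<\infty$.

**(R2)** [5, Theorem 3.1] and [11, Section 4.4]. We have $\pi(\xi)=\sup_{(Q,Z)\in\mathcal S(\mathcal P)}\mathbb E^Q[\xi\cdot Z_T]$. The supremum may be restricted to $\mathcal E(Q,\mathcal P)<\infty$.

**(R3)** [7, Theorem 2.6]. Let $t\le T$ and $P\in\mathcal P$, and let $Y$ be a Borel selector of $B_t$. There are a measure $Q$ with $P\ll Q\lll\mathcal P$ and an adapted process $(Z_s)_{s\ge t}$ such that, $Q$-a.s., $Z_t=Y$, $Z_s\in B_s$ and $\mathbb E^Q[Z_{s+1}|\mathcal F_s]=Z_s$.

For $t=T$, (R3) is trivial. For $t<T$, apply the cited theorem to $Y/|Y|$. Then divide the resulting martingale $Z^0$ by its last component, and multiply the measure by $Z_T^{0,d}/Z_t^{0,d}$.

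## 3. Identification from indifference prices

### 3.1. The identification result

**Definition 1.** Two investors $(\mathcal P,\gamma)$ and $(\mathcal P',\gamma')$ in the same market *quote alike* if their indifference prices agree for every bounded Borel cash claim.

Objects belonging to the second investor carry a prime. The *pooled* family $\mathcal P''$ is generated by the sets $\mathcal P''_t(\omega):=\operatorname{conv}(\mathcal P_t(\omega)\cup\mathcal P'_t(\omega))$. Their graph is analytic, being a continuous image of an analytic set. Double primes refer to $(\mathcal P'',\gamma)$.

We impose one integrability condition, on one investor only:
$$\sup_{p\in\mathcal P_t(\omega)}\mathbb E^p\big[|S_{t+1}(\omega,\cdot)|\big]<\infty\quad\text{for $\mathcal P$-quasi every $\omega$ and every $t<T$.}\tag{M}$$
The bound may depend on $\omega$. Condition (M) covers finite models and lognormal returns with bounded drift and volatility.

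**Theorem 1.** *Suppose that the investors $(\mathcal P,\gamma)$ and $(\mathcal P',\gamma')$ quote alike, and that $\mathcal P$ satisfies* (M). *Then $\mathcal P$ and $\mathcal P'$ have the same polar sets, and the following hold for every Borel $\xi:\Omega\to\mathbb R^d$.*

*(i) If $\gamma\ne\gamma'$, then $\pi_\gamma(\xi)=\pi'_{\gamma'}(\xi)=\pi(\xi)$, and $V(0)=V'(0)=-1$.*

*(ii) If $\gamma=\gamma'$, then $V(\xi)=V'(\xi)=V''(\xi)$, and some strategy is optimal for both $V(\xi)$ and $V'(\xi)$.*

In particular, if an investor satisfying (M) prices one claim differently from the superhedger, then everyone who quotes like her has her risk aversion. Case (i) does occur. When $\mathcal P$ contains every probability measure, (R1) and (R2) give $\pi_\gamma=\pi$ for all $\gamma$.

**Remark 1.** The mechanism is easiest to see when $\Omega$ is finite. Suppose that $(Q,Z)\in\mathcal S(\mathcal P)$ and that $Q$ is a strictly positive subgradient of $\pi_\gamma$ at $f$. Because the spread is positive, all measures near $Q$ also belong to consistent price systems. The first-order condition in (R1) therefore holds in every direction of the simplex. It identifies the worst-case prior as $e^{\gamma(\rho(f)-f)}Q$. This prior has mass one, so
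$$\mathbb E^Q\big[e^{\gamma(\pi_\gamma(f)-f)}\big]=-1/V(0).$$
Each such claim thus gives an equation for the two unknowns $\gamma$ and $V(0)$. Without a spread, the unobserved hedge enters this equation.

The next result shows that positive costs and integrability are both needed.

**Theorem 2.** *(i) There is an arbitrage-free frictionless market with one period and three states in which two investors with different risk aversions quote alike. Their price functional is not $\pi$. At zero endowment, they have different values and no common optimal strategy.*

*(ii) For every $c>1$, there is a one-period market with one stock and bid–ask intervals $[S_t^1/c,cS_t^1]$, together with a prior $P$, such that:*

- *$\mathrm{NA}_2(\{P\})$ holds and $\mathbb E^P[|S_1|^\beta]<\infty$ for all $\beta\in(0,1)$;*
- *for every $\gamma>0$, the price functional of $(\{P\},\gamma)$ is not $\pi$;*
- *for every $0<\gamma'\le\gamma$ and $b\ge0$, some investor $(\mathcal P',\gamma')$ quotes like $(\{P\},\gamma)$ and has $\rho'=\rho-b$.*

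### 3.2. What the prices reveal about the priors

We begin with an investor who has no model uncertainty.

**Corollary 1.** *Let $(\{P\},\gamma)$ be an investor satisfying* (M), *where $P$ is not a Dirac mass. Let $(\mathcal P',\gamma')$ be another investor.*

*(i) If they quote alike, then $\gamma'=\gamma$ and every $P'\in\mathcal P'$ satisfies*
$$P'\ll P\qquad\text{and}\qquad\pi\Big(\frac{dP'}{dP}\Big)\le1.$$
*When $P\in\mathcal P'$, these conditions are also sufficient.*

*(ii) If they quote alike and $\mathcal P'=\{P'\}$, then $P'=P$.*

So the priors that can be added unnoticed are those whose likelihood ratio has superhedging price at most one. Such priors can exist. In a one-period binomial market where $P$ gives the up state probability $0.8$ and every consistent measure gives it less, all up probabilities above $0.8$ qualify.

When only the volatility is uncertain, there is no such freedom.

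**Corollary 2.** *Assume that $S$ is bounded and that, for some $\delta>0$, each $B_t(\omega)$ contains the ball of radius $\delta$ around $S_t(\omega)$. Let $(\mathcal P,\gamma)$ be an investor such that $S$ is a martingale under every $P\in\mathcal P$ and $\{S_T\neq S_0\}$ is not polar. If $(\mathcal P',\gamma')$ quotes like her, then $\gamma'=\gamma$ and*
$$\sup_{P\in\mathcal P'}\mathbb E^P[f]=\sup_{P\in\mathcal P}\mathbb E^P[f]\quad\text{for every bounded Borel }f.$$

## 4. Proof of main results

We first turn equality of prices into an identity between dual penalties. We then solve the one-period problem on a countable state space, and extend the solution by backward induction.

### 4.1. Reformulation of the dual problem

The function $\mathcal E(\cdot,\mathcal P)$ need not be lower semicontinuous, so we work with a convex conjugate instead. For an investor $(\mathcal P,\gamma)$, put
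$$r(u):=\frac1\gamma\log\sup_{P\in\mathcal P}\mathbb E^P[e^{\gamma u}],\qquad r_t(f)(\omega):=\frac1\gamma\log\sup_{p\in\mathcal P_t(\omega)}\mathbb E^p[e^{\gamma f(\omega,\cdot)}],$$
where $u$ is defined on $\Omega$ and $f$ on $\Omega_{t+1}$. For $Q\in\mathfrak B(\Omega)$ and Borel $A\subset\Omega_t$, define
$$\alpha(Q):=\sup_f\{\mathbb E^Q[f]-r(f)\},\qquad \alpha_t(Q;A):=\sup_f\mathbb E^Q\big[1_A(f-r_t(f))\big],$$
and set $\alpha_t(Q):=\alpha_t(Q;\Omega_t)$. These quantities lie in $[0,\infty]$. The Gibbs formula gives $\gamma\alpha\le\mathcal E(\cdot,\mathcal P)$. Pasting test functions gives
$$\alpha_t(Q)=\alpha_t(Q;A)+\alpha_t(Q;A^c).$$

**Lemma 1.** *We have $\alpha(Q)=\sum_{t<T}\alpha_t(Q)$. Moreover, $\mathbb E^Q[u]\le r(u)+\alpha(Q)$ for every bounded universally measurable $u$.*

*Proof.* Such a function $u$ has a bounded Borel minorant equal to it $Q$-a.s. Since $r$ is monotone, the second claim follows.

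Given $f$, put $v_T:=f$ and $v_t:=r_t(v_{t+1})$. By standard dynamic programming [3, Propositions 7.47, 7.48 and 7.50], these functions are bounded and upper semianalytic, and $v_0=r(f)$. Using Borel minorants again,
$$\mathbb E^Q[f]-r(f)=\sum_t\mathbb E^Q[v_{t+1}-r_t(v_{t+1})]\le\sum_t\alpha_t(Q).$$
Conversely, take bounded Borel functions $f_t$ on $\Omega_{t+1}$ and put $u:=\sum_t(f_t-r_t(f_t))$. Fubini's theorem gives $r(u)\le0$. Hence $\mathbb E^Q[u]\le\alpha(Q)$, and we take the supremum over the $f_t$. ∎

**Lemma 2.** *Let $Q$ vanish on the $\mathcal P$-polar sets, and let $Z$ be a $Q$-martingale with $Z_t\in B_t$ a.s. If $\xi$ is Borel and $\alpha(Q)+\mathbb E^Q[(\xi\cdot Z_T)^-]<\infty$, then*
$$\rho(\xi)\ge\mathbb E^Q[\xi\cdot Z_T]-\alpha(Q).\tag{1}$$
*Whether or not $\alpha(Q)$ is finite,*
$$\alpha(Q)=\sup_f\{\mathbb E^Q[f]-\rho(f)\}.\tag{2}$$

*Proof.* The number $\rho(\xi)$ is the infimum of $r(u)$ over $u=(\xi-\sum_t\eta_t)^d$ with $\eta\in\mathcal A(-\xi)$. Take such a $u$ with $r(u)<\infty$. Lemma 1 gives
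$$\mathbb E^Q[(u\wedge m)\vee(-n)]\le\alpha(Q)+\gamma^{-1}\log\big(e^{\gamma r(u)}+e^{-\gamma n}\big).$$
Let $m\to\infty$ and then $n\to\infty$. It follows that $u^+$ is integrable and $\mathbb E^Q[u]\le\alpha(Q)+r(u)$.

We have $u=(\xi-\sum_t\eta_t)\cdot Z_T$ and $\eta_t\cdot Z_t\le0$. Summation by parts yields $\xi\cdot Z_T\le u+M_T$, where
$$M_t:=\sum_{s=1}^t\Big(\sum_{j<s}\eta_j\Big)\cdot(Z_s-Z_{s-1}).$$
Thus $M_T^-$ is integrable. A martingale transform with this property is a martingale [14, Theorems 1 and 2]. Therefore $\mathbb E^Q[\xi\cdot Z_T]\le\mathbb E^Q[u]$, which proves (1).

Taking $\eta=0$ shows that $\rho(f)\le r(f)$. Together with (1), this gives (2). ∎

Call $Q$ *tame* for $\mathcal P$ if there is a constant $\ell$ with
$$\mathbb E^Q[x]\le\ell\sup_{P\in\mathcal P}\mathbb E^P[x]\quad\text{for all bounded Borel }x\ge0.$$
Jensen's inequality then gives $\gamma\alpha(Q)\le\log\ell<\infty$. Tameness is preserved by a change of measure with bounded density.

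**Lemma 3.** *Let $Q$ vanish on the $\mathcal P$-polar sets. Let $(Z_s)_{s\ge t}$ be adapted and $\mathbb R^d_+$-valued, with $\mathbb E^Q[Z_{s+1}|\mathcal F_s]=Z_s$. Then there is $\tilde Q\sim Q$, with bounded density, that is tame for $\mathcal P$ and makes $Z$ a martingale.*

*Proof.* Consider the convex set of bounded Borel $x\ge0$ with $\sup_{P\in\mathcal P}\mathbb E^P[x]\le1$. It is bounded in $Q$-probability. Otherwise it contains functions $x_n$ with $Q(x_n>2^n)\ge\delta>0$. The event $\limsup_n\{x_n>2^n\}$ would then have $Q$-measure at least $\delta$, although it is polar by the Borel–Cantelli lemma.

A convex subset of $L^1_+(Q)$ that is bounded in probability is bounded in $L^1(Q_1)$ for some $Q_1\sim Q$ with bounded density [20]. This measure $Q_1$ is tame. The process $Z$ admits no arbitrage, so the Dalang–Morton–Willinger theorem [9] gives an equivalent martingale measure with bounded density relative to $Q_1$. ∎

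By (R3) and Lemma 3, $\mathcal S(\mathcal P)$ contains a pair with $Q$ tame. Hence $-\infty<\rho(0)\le0$.

For $N\subset\Omega_{t+1}$ and $\omega\in\Omega_t$, write $N(\omega)\subset\Omega_1$ for the section of $N$.

**Lemma 4.** *If two investors quote alike, then $\mathcal P$, $\mathcal P'$ and $\mathcal P''$ have the same polar sets. For each Borel $N\subset\Omega_{t+1}$ and quasi every $\omega$, the section $N(\omega)$ is $\mathcal P_t(\omega)$-polar if and only if it is $\mathcal P'_t(\omega)$-polar.*

*Proof.* A universally measurable set is polar exactly when all its Borel subsets are. So let $N$ be Borel and $\mathcal P$-polar. Then $\pi_\gamma(n1_N)=0$ for all $n$. If $N$ were not $\mathcal P'$-polar, (R3) and Lemma 3 would give $(Q,Z)\in\mathcal S(\mathcal P')$ with $Q(N)>0$ and $\alpha'(Q)<\infty$. Then (1) would give $\rho'(n1_N)\to\infty$, a contradiction. By symmetry, $\mathcal P$ and $\mathcal P'$ have the same polar sets.

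For Borel $N\subset\Omega_{t+1}$, consider the analytic set
$$N^{\mathcal P}:=\Big\{\omega:\sup_{p\in\mathcal P_t(\omega)}p(N(\omega))>0\Big\}.$$
By Fubini's theorem and measurable selection, $N$ is $\mathcal P$-polar if and only if $N^{\mathcal P}$ is. If $A\subset N^{\mathcal P}\setminus N^{\mathcal P'}$ is Borel, then $N\cap(A\times\Omega_1)$ is $\mathcal P'$-polar. It is therefore $\mathcal P$-polar, and so is $A$. By symmetry, the claim about sections follows.

Finally, $N^{\mathcal P''}=N^{\mathcal P}\cup N^{\mathcal P'}$. Induction on $t$ shows that every $\mathcal P$-polar set is $\mathcal P''$-polar. The converse holds because $\mathcal P\subset\mathcal P''$. ∎

Suppose now that the two investors quote alike. By Lemma 4, $(\mathcal P'',\gamma)$ is also an investor. Put $\mathcal S:=\mathcal S(\mathcal P'')$, which contains $\mathcal S(\mathcal P)$ and $\mathcal S(\mathcal P')$. From (2),
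$$\alpha(Q)+\rho(0)=\alpha'(Q)+\rho'(0)\qquad\text{for all }(Q,Z)\in\mathcal S.\tag{3}$$
From (R1), (1) and $\gamma\alpha\le\mathcal E(\cdot,\mathcal P)$,
$$\rho(\xi)=\sup\big\{\mathbb E^Q[\xi\cdot Z_T]-\alpha(Q):\ (Q,Z)\in\mathcal S,\ \alpha(Q)+\mathbb E^Q[(\xi\cdot Z_T)^-]<\infty\big\}.\tag{4}$$
Formula (4) holds for each of the three investors, with the same set $\mathcal S$.

### 4.2. The one-period case

Let $I$ be $\mathbb N$ or a finite initial segment of it. Let $\Delta$ be the set of probability vectors on $I$, with unit vectors $e_i$. For nonempty $C\subset\Delta$ and $q\in\Delta$, define
$$H_C(q):=\sup_{x\in\ell^\infty(I)}\Big\{q\cdot x-\log\sup_{p\in C}p\cdot e^x\Big\}.\tag{5}$$
Call $C$ *full* if it is convex and every $i\in I$ is charged by some $p\in C$. Its pointwise closure $\bar C$ is then a compact convex set of subprobability vectors. For such vectors we still write $\mathcal E(q,p)=\sum_iq_i\log(q_i/p_i)$. For large $N$, let $q^N$ be $q$ conditioned on $\{i\le N\}$.

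The following lemma adapts standard facts on reverse information projections [8, 16] to the possible loss of mass in $\bar C$.

**Lemma 5.** *Let $C$ be full and $q\in\Delta$.*

*(i) We have $H_C(q)=\min_{p\in\bar C}\mathcal E(q,p)=\lim_NH_C(q^N)$, and $H_C$ is convex and lower semicontinuous. If $q$ has finite support, then $H_C(q)=\inf_{p\in C}\mathcal E(q,p)<\infty$.*

*(ii) If $H_C(q)<\infty$, then $p\in\bar C$ is a minimizer if and only if $p_i>0$ whenever $q_i>0$ and*
$$\sum_{i:\,q_i>0}q_i\frac{\tilde p_i}{p_i}\le1\qquad\text{for all }\tilde p\in C.\tag{6}$$

*Proof.* Put $h(q):=\inf_{p\in\bar C}\mathcal E(q,p)$ and $\varepsilon_N:=1-\sum_{i\le N}q_i$. By the log-sum inequality,
$$\mathcal E(q,p)=\sup_N\Big\{\sum_{i\le N}q_i\log\frac{q_i}{p_i}+\varepsilon_N\log\varepsilon_N\Big\}.$$
So $\mathcal E$ is jointly lower semicontinuous for pointwise convergence. Since $\bar C$ is compact, the infimum defining $h$ is attained and $h$ is lower semicontinuous.

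Suppose $h(q)<\infty$ and let $p$ be a minimizer. Comparison with $(1-\lambda)p+\lambda\tilde p$ gives
$$\sum_{i:\,q_i>0}q_i\,\lambda^{-1}\log\big(1+\lambda(\tilde p_i/p_i-1)\big)\le0.$$
Fatou's lemma yields (6) as $\lambda\downarrow0$. Conversely, (6) extends to $\tilde p\in\bar C$ by Fatou's lemma, and Jensen's inequality then gives $\mathcal E(q,p)\le\mathcal E(q,\tilde p)$.

It remains to compare $h$ with $H_C$. Fatou's lemma and Jensen's inequality give $H_C\le h$.

If $q$ has finite support, then $C$ contains a vector that is positive on this support, and $\mathcal E(q,\cdot)$ is continuous with values in $[0,\infty]$. Hence $h(q)=\inf_C\mathcal E(q,\cdot)<\infty$. Let $p$ be a minimizer and take $x_i:=\log(\varepsilon+q_i/p_i)$ in (5), with $q_i/p_i:=0$ when $q_i=0$. By (6), $H_C(q)\ge h(q)-\log(1+\varepsilon)$. Thus $H_C(q)=h(q)$.

If $q$ has infinite support, take any bounded $x$ with $\sup_Cp\cdot e^x=1$. Testing (5) with $\log(\varepsilon_N+(1-\varepsilon_N)e^x)$ and optimizing over $x$ gives
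$$H_C(q)\ge(1-\varepsilon_N)\big(H_C(q^N)+\log(1-\varepsilon_N)\big)+\varepsilon_N\log\varepsilon_N.$$
Therefore $h(q)\le\liminf_Nh(q^N)\le\limsup_NH_C(q^N)\le H_C(q)\le h(q)$. Convexity is clear from (5). ∎

Now fix points $y_i\in\mathbb R^d$ such that $\{i:|y_i|\le m\}$ is finite for every $m$. For $z\in\mathbb R^d$ and $\delta>0$, put
$$O:=\Big\{q\in\Delta:\ \sum_iq_i|y_i|<\infty,\ \ \Big|\sum_iq_iy_i-z\Big|<\delta\Big\}.\tag{7}$$

**Proposition 1.** *Let $C$ and $C'$ be full, with $\sup_{p\in C}\sum_ip_i|y_i|<\infty$, and put $C'':=\operatorname{conv}(C\cup C')$. Suppose that $H_C/\gamma-H_{C'}/\gamma'$ is constant on the finitely supported elements of $O$. Then*
$$H_C=H_{C'}=H_{C''}\quad\text{on }O,$$
*and these functions vanish on $O$ if $\gamma\ne\gamma'$.*

*Proof.* We may assume that $O\neq\emptyset$. Let $\kappa$ be the constant and put $a:=\gamma'/\gamma$. For $q\in O$, we have $q^N\in O$ for large $N$. Lemma 5(i) therefore gives
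$$H_C/\gamma=H_{C'}/\gamma'+\kappa\quad\text{on }O.\tag{8}$$
By the moment bound, every element of $\bar C$ is a probability vector with finite first moment. This is not known for $\bar C'$.

*Step 1: comparison of minimizers.* Call $q\in O$ *regular* if all $q_i$ are positive and $H_C(q)<\infty$. Let $q$ be regular, with minimizers $p\in\bar C$ and $p'\in\bar C'$. Both are strictly positive.

Near $u=0$, the convex function $u\mapsto H_C(q+u(e_i-e_j))$ lies below the smooth function $u\mapsto\mathcal E(q+u(e_i-e_j),p)$, with equality at $0$. It is therefore differentiable at $0$, with derivative $\log(q_i/p_i)-\log(q_j/p_j)$. The same holds for $C'$. Differentiating (8) shows that
$$\gamma^{-1}\log(q_i/p_i)-(\gamma')^{-1}\log(q_i/p'_i)$$
does not depend on $i$. Its $q$-average is $\kappa$. Hence
$$q_i/p'_i=e^{-\gamma'\kappa}(q_i/p_i)^a\qquad\text{for all }i.\tag{9}$$

*Step 2: moving towards the minimizer.* Put $q(s):=(1-s)q+sp$. This vector is regular for $s$ in some interval $(0,s_0)$. Inequality (6) remains true with $q(s)$ in place of $q$, so $p$ is still a minimizer.

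Let $p'(s)\in\bar C'$ be a minimizer for $q(s)$. We claim that it has mass one. By (9),
$$q_i(s)/p_i'(s)\ge\theta:=e^{-\gamma'\kappa}s^a>0.$$
Choose $p^{(n)}\in C'$ converging pointwise to $p'(s)$. These are probability vectors, so (6) gives
$$1\ge\theta+\sum_ip_i^{(n)}\Big(\frac{q_i(s)}{p'_i(s)}-\theta\Big).$$
The summands are nonnegative. Fatou's lemma yields $1\ge\theta+1-\theta\sum_ip'_i(s)$, which proves the claim. Solving (9) for $p'_i(s)$ and summing, we obtain
$$\sum_ip_i^a\big((1-s)q_i+sp_i\big)^{1-a}=e^{-\gamma'\kappa}\qquad\text{for }0<s<s_0.\tag{10}$$

*Step 3: regular points.* If $a\ne1$, the function $u\mapsto u^{1-a}$ is strictly concave or strictly convex. The left side of (10) can then be constant only if $p=q$. Thus $\kappa=0$ and $H_C(q)=H_{C'}(q)=H_{C''}(q)=0$.

If $a=1$, then (10) gives $\kappa=0$ and (9) gives $p'=p$. So (6) holds for all $\tilde p\in C\cup C'$, and hence for all $\tilde p\in C''$. The three functions therefore equal $\mathcal E(q,p)$ at $q$.

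*Step 4: all points.* Let $q\in O$ have finite support. Choose a strictly positive $w\in\Delta$ with $\sum_iw_i(|y_i|+H_C(e_i))<\infty$. By (5), $H_C(w)\le\sum_iw_iH_C(e_i)<\infty$. Hence $(1-\varepsilon)q+\varepsilon w$ is regular for small $\varepsilon>0$.

A finite, convex, lower semicontinuous function on a closed segment is continuous. So the conclusions of Step 3 pass to $q$. Lemma 5(i) extends them to all of $O$. ∎

### 4.3. The multi-period case: proof of Theorem 1

**Partitions.** Fix $t<T$ and a countable Borel partition $D=(D_i)$ of $\Omega_{t+1}$. At a node $\omega\in\Omega_t$, a measure $p\in\mathfrak B(\Omega_1)$ induces the vector $p^D:=(p(D_i(\omega)))_i$. Put $C(\omega):=\{p^D:p\in\mathcal P_t(\omega)\}$, and define $C'(\omega)$ and $C''(\omega)$ in the same way.

**Lemma 6.** *Let $k$ be the conditional law of $\omega_{t+1}$ given $\mathcal F_t$ under $Q$. For every Borel $A\subset\Omega_t$ and every universally measurable selector $p$ of $\mathcal P_t$,*
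$$\mathbb E^Q\big[1_AH_C(k^D)\big]\le\gamma\,\alpha_t(Q;A)\le\mathbb E^Q\big[1_A\mathcal E(k,p)\big].$$

*Proof.* The upper bound follows from the Gibbs formula.

In (5), it suffices to use rational, eventually constant sequences. Indeed, replacing the tail of $x$ by $\inf_ix_i$ lowers $p\cdot e^x$ and changes $q\cdot x$ arbitrarily little. Enumerate these sequences as $x^1=0,x^2,\dots$. In particular, $H_C(k^D)$ is universally measurable in $\omega$.

Given $m$, split $\Omega_t$ according to which of $x^1,\dots,x^m$ performs best. Up to a $Q$-null set, the pieces can be taken Borel. On the piece belonging to $x^j$, set $f:=x_i^j/\gamma$ on $D_i$. Use this $f$ in the definition of $\alpha_t(Q;A)$ and let $m\to\infty$. Monotone convergence gives the lower bound. ∎

**The induction.** The next result is the main step. Its proof changes a price system at one date, while keeping the law of the past fixed.

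**Proposition 2.** *Under the assumptions of Theorem 1, for all $t<T$ and $(Q,Z)\in\mathcal S$,*
$$\alpha_t(Q)=\alpha'_t(Q)=\alpha''_t(Q).$$
*The common value is $0$ if $\gamma\ne\gamma'$.*

*Proof.* Fix $t$ and assume the claim for all later dates. Fix $(Q,Z)\in\mathcal S$, and choose a Borel version of $Z$ with $Z_s\in B_s$ everywhere. Applying Lemma 3 twice, we find $\tilde Q\sim Q$, tame for both $\mathcal P$ and $\mathcal P'$, with $(\tilde Q,Z)\in\mathcal S$.

*Step 1: localization.* Fix $n\ge1$ and a Borel function $f$ on $\Omega_{t+1}$ with finitely many values. Let $A_n\subset\Omega_t$ be the event that, for every $s\le t$, the set $B_s$ contains the closed ball of radius $3/n$ around $Z_s$. Since the regions $B_s$ are open, $A_n\uparrow\Omega_t$.

Divide $\mathbb R^d$ into a grid of half-open cubes of diameter $1/n$. Let the $D_i$ be the nonempty intersections of a level set of $f$ with the preimage of a cube under $Z_{t+1}$. Let $y_i$ be one of the values of $Z_{t+1}$ on $D_i$. Then $\{i:|y_i|\le m\}$ is finite for every $m$.

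Let $I(\omega)$ be the set of indices charged by $C(\omega)$. Lemma 4, condition (M) and the bound $|Z_{t+1}|\le c|S_{t+1}|$ show that, for $Q$-a.e. $\omega$:

- $C(\omega)$ and $C'(\omega)$ are carried by $I(\omega)$ and are full there;
- $\sup_{p\in C(\omega)}\sum_ip_i|y_i|<\infty$.

We discard the exceptional null set. Let $O(\omega)$ be the set (7) on $I(\omega)$, with $z=Z_t(\omega)$ and $\delta=2/n$. For finitely supported $q\in O(\omega)$, put
$$\Phi(\omega,q):=H_{C(\omega)}(q)/\gamma-H_{C'(\omega)}(q)/\gamma'.$$

We claim that $\Phi(\omega,\cdot)$ is constant for $Q$-a.e. $\omega\in A_n$. This function is continuous on the relative interior of each finite-dimensional face of the simplex, so it is enough to consider rational $q$.

Suppose that the claim fails. Then there are finitely supported rational vectors $q$ and $\bar q$, a number $\varepsilon>0$, and a Borel set $A\subset A_n$ with $\tilde Q(A)>0$, such that on $A$
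$$q,\bar q\in O(\omega)\qquad\text{and}\qquad\Phi(\omega,q)+3\varepsilon\le\Phi(\omega,\bar q).\tag{11}$$
Shrinking $A$, we may assume that the four entropies in (11) are bounded on $A$. Steps 2–4 derive a contradiction.

*Step 2: two new kernels.* By Lemma 5(i) and [3, Proposition 7.50], there are universally measurable selectors $p$ of $\mathcal P_t$ and $p'$ of $\mathcal P'_t$ such that, on $A$,
$$\mathcal E(q,p^D)\le H_C(q)+\gamma\varepsilon/2,\qquad\mathcal E(\bar q,(p')^D)\le H_{C'}(\bar q)+\gamma'\varepsilon/2.$$

These kernels may charge nodes that $Q$ never visits, so we need a continuation from such nodes. Take an element of $\mathcal P''$ dominating $\tilde Q$ and replace its kernel at date $t$ by $(p+p')/2$. Apply (R3) to this prior, for the family $\mathcal P''$, at date $t+1$ with $Y=Z_{t+1}$. Then apply Lemma 3 twice. We obtain a measure $R\lll\mathcal P''$, tame for both $\mathcal P$ and $\mathcal P'$, and an $R$-martingale $(W_s)_{s\ge t+1}$ with $W_{t+1}=Z_{t+1}$ and $W_s\in B_s$.

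The measures $\tilde Q|_{\mathcal F_t}\otimes p$ and $\tilde Q|_{\mathcal F_t}\otimes p'$ have finite Borel densities $L$ and $L'$ relative to $R|_{\mathcal F_{t+1}}$. The sets $G_m:=\{L+L'\le m\}$ increase to $\Omega_{t+1}$. So we can choose $m$ and shrink $A$, keeping $\tilde Q(A)>0$, in such a way that on $A$
$$p(D_i\cap G_m)\ge\max\{1/m,\ e^{-\gamma\varepsilon/2}p(D_i)\}\qquad\text{whenever }q_i>0,$$
and the same holds for $(p',\bar q,\gamma')$. Here sections at $\omega$ are understood. On $A$, define
$$k:=\sum_iq_i\,p(\,\cdot\,|D_i\cap G_m),\qquad k':=\sum_i\bar q_i\,p'(\,\cdot\,|D_i\cap G_m).$$
Then $k^D=q$, $(k')^D=\bar q$, and
$$\mathcal E(k,p)\le H_C(q)+\gamma\varepsilon,\qquad\mathcal E(k',p')\le H_{C'}(\bar q)+\gamma'\varepsilon.\tag{12}$$
Both $dk/dp$ and $dk'/dp'$ are bounded by $m1_{G_m}$.

*Step 3: two new price systems.* Define
$$Q^1:=1_{A^c}\,\tilde Q+1_A\frac{dk}{dp}L\,R.$$
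This probability measure agrees with $\tilde Q$ on $\mathcal F_t$ and on $A^c$. On $A$, it uses the kernel $k$ at date $t$ and follows $R$ afterwards.

Since $Q^1\le\tilde Q+m^2R$, it is tame for both investors. Also $Q^1\lll\mathcal P''$, because any two elements of $\mathcal P''$ are dominated by the element obtained by averaging their kernels. Put
$$Z^1_s:=\begin{cases}Z_s+\mathbb E^{\tilde Q}\big[1_A(\mathbb E^k[Z_{t+1}]-Z_t)\,\big|\,\mathcal F_s\big],&s\le t,\\[2pt]1_{A^c}Z_s+1_AW_s,&s>t.\end{cases}$$
This is a $Q^1$-martingale.

On $A$ we have $|\mathbb E^k[Z_{t+1}]-Z_t|\le3/n$, since $q\in O(\omega)$ and $|Z_{t+1}-y_i|\le1/n$ on $D_i$. For $s\le t$, the correction $Z^1_s-Z_s$ therefore has norm at most $3/n$, and its last coordinate is zero. It vanishes outside the $\mathcal F_s$-event on which $B_s$ contains the closed $3/n$-ball around $Z_s$, because that event contains $A$. Hence $Z_s^1\in B_s$, and $(Q^1,Z^1)\in\mathcal S$.

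The same construction with $(k',p',L')$ gives $(Q^2,Z^2)\in\mathcal S$.

*Step 4: cancellation.* By (3),
$$\alpha(Q^1)-\alpha'(Q^1)=\alpha(Q^2)-\alpha'(Q^2).$$
Expand both sides by Lemma 1. All terms are finite by tameness. The terms with $s>t$ cancel by the induction hypothesis. The terms with $s<t$, and the terms at date $t$ on $A^c$, are the same for $Q^1$ and $Q^2$. What remains is
$$\alpha_t(Q^1;A)-\alpha'_t(Q^1;A)=\alpha_t(Q^2;A)-\alpha'_t(Q^2;A).$$
By Lemma 6 and (12), the left side is at most $\mathbb E^{\tilde Q}[1_A(\Phi(\cdot,q)+\varepsilon)]$. The right side is at least $\mathbb E^{\tilde Q}[1_A(\Phi(\cdot,\bar q)-\varepsilon)]$. This contradicts (11) and proves the claim of Step 1.

*Step 5: conclusion.* Proposition 1 now applies at $Q$-a.e. $\omega\in A_n$. Let $q^0_i:=Q(D_i|\mathcal F_t)$. The set $D_i\cap\{i\notin I(\omega)\}$ is polar, so $q^0(\omega)$ is carried by $I(\omega)$ a.s. The martingale property gives
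$$\sum_iq^0_i|y_i|<\infty\qquad\text{and}\qquad\Big|\sum_iq_i^0y_i-Z_t\Big|\le\frac1n.$$
Thus $q^0(\omega)\in O(\omega)$ a.s., and on $A_n$
$$H_C(q^0)/\gamma=H_{C'}(q^0)/\gamma'=H_{C''}(q^0)/\gamma=:\psi_n,$$
with $\psi_n=0$ if $\gamma\ne\gamma'$.

The function $f$ is constant on each $D_i$. So (5) and Lemma 6 give
$$\mathbb E^Q\big[1_{A_n}(f-r_t(f))\big]\le\mathbb E^Q[1_{A_n}\psi_n]\le\min\{\alpha_t(Q),\alpha'_t(Q),\alpha''_t(Q)\}.$$
The same holds with $r'_t$ or $r''_t$ in place of $r_t$. The function $f-r_t(f)$ is bounded, so we may let $n\to\infty$ on the left. Functions with finitely many values are uniformly dense in the bounded Borel functions. Taking the supremum over $f$ completes the induction. ∎

**Proof of Theorem 1.** Lemma 4 gives the claim about polar sets. By Lemma 1 and Proposition 2,
$$\alpha(Q)=\alpha'(Q)=\alpha''(Q)\ \text{ for all }(Q,Z)\in\mathcal S,\quad\text{with common value }0\text{ if }\gamma\ne\gamma'.\tag{13}$$
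Formula (4) then gives $\rho=\rho'=\rho''$ on all Borel claims.

If $\gamma\ne\gamma'$, then (4) and (R2) give $\rho=\rho'=\pi$, since $\pi$ depends only on the polar sets. In particular $\rho(0)=\rho'(0)=0$. This proves (i).

If $\gamma=\gamma'$, then $V=V'=V''$. By (R1), the pooled investor has an optimal strategy for $V''(\xi)$, and it is admissible for both original investors. Since $\mathcal P\cup\mathcal P'\subset\mathcal P''$, it gives each of them a worst-case utility of at least $V''(\xi)$. It is therefore optimal for both. ∎

### 4.4. Proof of Corollaries 1 and 2

We use the following perturbation. Let $(Q,Z)\in\mathcal S$. Let $\Gamma_n$ be the event that, for all $s$, we have $|Z_s|\le n$ and $B_s$ contains the $1/n$-ball around $Z_s$. Then $Q(\Gamma_n)\uparrow1$. Let $h$ be bounded, with $\mathbb E^Q[h]=0$ and $h=0$ outside $\Gamma_n$, and put $Q_\varepsilon:=(1+\varepsilon h)Q$. Then
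$$\mathbb E^{Q_\varepsilon}[Z_T|\mathcal F_s]=Z_s+\varepsilon\,\frac{\mathbb E^Q[h(Z_T-Z_s)|\mathcal F_s]}{1+\varepsilon\,\mathbb E^Q[h|\mathcal F_s]}.$$
The correction is uniformly $O(\varepsilon)$, and it vanishes where $B_s$ does not contain the $1/n$-ball around $Z_s$. So $Q_\varepsilon$ belongs to a pair in $\mathcal S$ for small $\varepsilon$.

**Proof of Corollary 1.** Suppose that the investors quote alike. Here $\gamma\alpha=\mathcal E(\cdot,P)$, which vanishes only at $P$. By (R3) and Lemma 3, there is $(Q^*,Z^*)\in\mathcal S$ with $Q^*\sim P$ and finite entropy. As $P$ is not a Dirac mass, we can perturb $Q^*$ with some $h\ne0$. Thus $\alpha$ does not vanish identically on $\mathcal S$, and (13) gives $\gamma'=\gamma$.

Let $P'\in\mathcal P'$. By Lemma 4, it has a density $L=dP'/dP$. Take $(Q,Z)\in\mathcal S$ with $\mathcal E(Q,P)<\infty$, and $\lambda\in(0,1)$. By (13) and the Gibbs formula,
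$$\mathcal E(Q,P)=\gamma\alpha''(Q)\le\mathcal E\big(Q,(1-\lambda)P+\lambda P'\big).$$
So $\mathbb E^Q[\log(1+\lambda(L-1))]\le0$. Dividing by $\lambda$ and using Fatou's lemma gives $\mathbb E^Q[L]\le1$. By (R2), $\pi(L)\le1$.

Conversely, suppose that $P\in\mathcal P'$ and that the conditions in (i) hold. Then $\mathcal S(\mathcal P')=\mathcal S(\{P\})$. For $(Q,Z)$ in this set and $P'\in\mathcal P'$ with $\mathcal E(Q,P')<\infty$, Jensen's inequality and (R2) give
$$\mathcal E(Q,P)=\mathcal E(Q,P')+\mathbb E^Q\Big[\log\frac{dP'}{dP}\Big]\le\mathcal E(Q,P').$$
Hence $\mathcal E(Q,\mathcal P')=\mathcal E(Q,P)$, and (R1) gives $\rho'=\rho$.

For (ii), we have $P'\sim P$, and (13) is symmetric in the two investors. The argument above therefore gives both $\mathbb E^{Q^*}[L]\le1$ and $\mathbb E^{Q^*}[1/L]\le1$. Since $L+1/L\ge2$, with equality only at $L=1$, we conclude that $P'=P$. ∎

**Proof of Corollary 2.** Condition (M) holds because $S$ is bounded. We first note that
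$$\alpha(Q)=0\iff\mathbb E^Q[f]\le\sup_{P\in\mathcal P}\mathbb E^P[f]\ \text{ for all bounded Borel }f.\tag{14}$$
One direction is Jensen's inequality. The other follows from $r(\varepsilon f)/\varepsilon\to\sup_P\mathbb E^P[f]$ as $\varepsilon\downarrow0$. The same equivalence holds for $\alpha'$ and $\alpha''$. Testing (14) with $\pm1_A(S^i_{t+1}-S^i_t)$, for Borel $A\subset\Omega_t$, shows that $S$ is a $Q$-martingale whenever $\alpha(Q)=0$.

Choose $P\in\mathcal P$ and $i$ such that $h:=S_T^i-S_0^i$ is not $P$-a.s. zero. Perturbing $(P,S)$ with $h$ gives a consistent measure $Q_\varepsilon$ with $\mathbb E^{Q_\varepsilon}[h]>0$. Hence $\alpha(Q_\varepsilon)>0$, and (13) gives $\gamma'=\gamma$.

For every $P\in\mathcal P$ we have $(P,S)\in\mathcal S$, so $\alpha'(P)=\alpha(P)=0$. By (14), the upper expectation of $\mathcal P$ is at most that of $\mathcal P'$.

For the reverse inequality, let $P'\in\mathcal P'$ and $P\in\mathcal P$, and put
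$$R:=\bigotimes_t\big((1-\lambda)P_t+\lambda P'_t\big)\in\mathcal P''.$$
Under $P_t(\omega)$, the increment of $S$ has mean zero for quasi every $\omega$. Otherwise, pasting kernels would produce an element of $\mathcal P$ under which $S$ is not a martingale. Therefore
$$\big|\mathbb E^R[S_T|\mathcal F_t]-S_t\big|\le2T\lambda\|S\|_\infty.$$
For small $\lambda>0$, the measure $R$ thus belongs to a pair in $\mathcal S$. Then $\alpha(R)=\alpha''(R)=0$, so $S$ is an $R$-martingale.

It follows that the increment of $S$ also has mean zero under $P'_t(\omega)$, for $R$-a.e. $\omega$. Since $P'\ll R$, we get $(P',S)\in\mathcal S$ and $\alpha(P')=\alpha'(P')=0$. Now (14) completes the proof. ∎

## Appendix: Failure of identification without transaction costs or first moments

### A. Proof of Theorem 2(i)

Let $T=1$ and $\Omega=\{0,1,2\}$. A stock trades without costs at the initial price $2$. Its final price is $3$ in state $0$, and $1$ in states $1$ and $2$. For a compact convex set $\mathcal P$, the minimax theorem gives
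$$\begin{aligned}\rho(f)&=\inf_{h\in\mathbb R}\frac1\gamma\log\max_{p\in\mathcal P}\Big\{p_0e^{\gamma(f_0-h)}+e^{\gamma h}\big(p_1e^{\gamma f_1}+p_2e^{\gamma f_2}\big)\Big\}\\&=\frac{f_0}2+\frac1{2\gamma}\log\max_{p\in\mathcal P}4p_0\big(p_1e^{\gamma f_1}+p_2e^{\gamma f_2}\big).\end{aligned}$$

The first investor has $\gamma=2$ and the single prior $(\frac12,\frac14,\frac14)$. For her,
$$\rho(f)=\pi_\gamma(f)=\frac{f_0}2+\frac14\log\frac{e^{2f_1}+e^{2f_2}}2.$$
This differs from $\pi(f)=(f_0+\max\{f_1,f_2\})/2$ whenever $f_1\ne f_2$.

The second investor has $\gamma'=1$ and
$$\mathcal P':=\Big\{p\in\mathfrak B(\Omega):\ p_0\ge\tfrac12,\ \ p_0\sqrt{p_1^2+p_2^2}\le\tfrac1{10}\Big\}.$$
With $m:=p_1+p_2\in[0,\frac12]$, the second constraint reads
$$(p_1-p_2)^2\le\frac1{50(1-m)^2}-m^2.$$
The right side has second derivative at most $96/50-2<0$, so $\mathcal P'$ is convex. It is also compact and contains strictly positive vectors. Both investors therefore face an arbitrage-free market.

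Let $x\in(0,\infty)^2$. Along the ray $(p_1,p_2)\propto x$, the quantity $p_0\sqrt{p_1^2+p_2^2}$ starts at $0$. At $m=\frac12$ it is at least $1/(4\sqrt2)>1/10$. Hence the Cauchy–Schwarz bound is attained:
$$\max_{p\in\mathcal P'}p_0(p_1x_1+p_2x_2)=|x|/10.$$
It follows that $\rho'=\rho+\frac12\log(2\sqrt2/5)$, so the two investors quote alike.

At zero endowment, the first investor has $V(0)=-1$, and $h=0$ is her only optimal position. The second has $V'(0)=-(2\sqrt2/5)^{1/2}>-1$, so $h=0$ is not optimal for her. ∎

### B. Proof of Theorem 2(ii)

Let $T=1$, $\Omega=\{0,1,2,\dots\}$ and $P_n:=2^{-n-1}$. Put $S_0^1:=2$ and $S_1^1(n):=(n+1)2^n$. All moments of order below one are finite. The convex hull of the terminal bid–ask intervals is $[1/c,\infty)$, which contains the initial interval. So $\mathrm{NA}_2$ holds for every family without nonempty polar sets.

The measures that occur in $\mathcal S(\{P\})$ form the convex set
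$$\mathcal M:=\big\{Q:\ 2c^{-2}<\mathbb E^Q[S_1^1]<2c^2\big\}.$$
By Markov's inequality,
$$Q_n/P_n\le\frac{4c^2}{n+1}\qquad\text{for all }Q\in\mathcal M.\tag{15}$$
Thus $\mathcal E(\cdot,P)$ is finite and strictly convex on $\mathcal M$, and in particular not constant. If $\pi_\gamma$ agreed with $\pi$ on bounded cash claims, then (2) and (R2) would make it constant. Hence $\pi_\gamma\ne\pi$.

Put $a:=\gamma'/\gamma\in(0,1]$ and $\theta:=e^{-\gamma'b}\in(0,1]$. Define the closed convex set
$$\mathcal P':=\Big\{P'\in\mathfrak B(\Omega):\ \sum_nP'_n(Q_n/P_n)^a\le\theta\ \text{ for all }Q\in\mathcal M\Big\}.$$
We claim that
$$\mathcal E(Q,\mathcal P')=a\,\mathcal E(Q,P)-\log\theta\qquad\text{for all }Q\in\mathcal M.\tag{16}$$

If $P'\in\mathcal P'$ and $\mathcal E(Q,P')<\infty$, Jensen's inequality gives
$$\mathcal E(Q,P')-a\,\mathcal E(Q,P)=-\sum_{n:\,Q_n>0}Q_n\log\frac{P'_n(Q_n/P_n)^a}{Q_n}\ge-\log\theta.$$

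For the reverse inequality, fix $\lambda\in(0,1)$ and put $\mu_n:=\lambda\theta\,Q_n^{1-a}P_n^a1_{\{Q_n>0\}}$. By Hölder's inequality, $\mu$ has total mass $|\mu|<1$, and
$$\sum_n\mu_n(\tilde Q_n/P_n)^a\le\lambda\theta\qquad\text{for every }\tilde Q\in\mathcal M.$$
By (15), the probability measure $P':=\mu+(1-|\mu|)\delta_N$ belongs to $\mathcal P'$ for large $N$. Moreover,
$$\mathcal E(Q,P')\le a\,\mathcal E(Q,P)-\log(\lambda\theta).$$
Letting $\lambda\uparrow1$ proves (16).

Applying this construction to a strictly positive $Q\in\mathcal M$ shows that $\mathcal P'$ contains a strictly positive measure. So $(\mathcal P',\gamma')$ is an investor and $\mathcal S(\mathcal P')=\mathcal S(\{P\})$. Finally, (R1) and (16) give $\rho'=\rho-b$. ∎

In this example, the second investor's nearly worst priors send part of their mass to infinity. This is the loss of mass that Step 2 of Proposition 1 rules out.

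## References

[1] A. M. Aboussalah. Model doubt, risk aversion, and the threshold for trading: a geometry of pricing measures. arXiv:2611.28288, 2026.

[2] D. Bartl. Exponential utility maximization under model uncertainty for unbounded endowments. *Ann. Appl. Probab.* 29, 2019.

[3] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case.* Academic Press, 1978.

[4] R. Blanchard and L. Carassus. Convergence of utility indifference prices to the superreplication price in a multiple-priors framework. arXiv:1709.09465.

[5] B. Bouchard, S. Deng and X. Tan. Superreplication with proportional transaction cost under model uncertainty. *Math. Finance* 29, 2019. arXiv:1707.09158.

[6] B. Bouchard and M. Nutz. Arbitrage and duality in nondominated discrete-time models. *Ann. Appl. Probab.* 25, 2015.

[7] B. Bouchard and M. Nutz. Consistent price systems under model uncertainty. *Finance Stoch.* 20, 2016. arXiv:1408.5510.

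[8] I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statist. Decisions*, Supplement 1, 1984.

[9] R. C. Dalang, A. Morton and W. Willinger. Equivalent martingale measures and no-arbitrage in stochastic securities market models. *Stochastics Stochastics Rep.* 29, 1990.

[10] F. Delbaen, P. Grandits, T. Rheinländer, D. Samperi, M. Schweizer and C. Stricker. Exponential hedging and entropic penalties. *Math. Finance* 12, 2002.

[11] S. Deng, X. Tan and X. Yu. Utility maximization with proportional transaction costs under model uncertainty. *Math. Oper. Res.* 45, 2020. arXiv:1805.06498.

[12] H. Föllmer and I. Penner. Convex risk measures and the dynamics of their penalty functions. *Statist. Decisions* 24, 2006.

[13] S. D. Hodges and A. Neuberger. Optimal replication of contingent claims under transaction costs. *Rev. Futures Markets* 8, 1989.

[14] J. Jacod and A. N. Shiryaev. Local martingales and the fundamental asset pricing theorems in the discrete-time case. *Finance Stoch.* 2, 1998.

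[15] F. Kübler and H. Polemarchakis. The identification of beliefs from asset demand. *Econometrica* 85, 2017.

[16] M. Larsson, A. Ramdas and J. Ruf. The numeraire e-variable and reverse information projection. *Ann. Statist.* 53, 2025.

[17] P. J. Maenhout. Robust portfolio rules and asset pricing. *Rev. Financ. Stud.* 17, 2004.

[18] H. Polemarchakis, L. Selden and X. Song. The identification of attitudes towards ambiguity and risk from asset demand. CRETA Discussion Paper 28, University of Warwick, 2017.

[19] A. Roux and Z. Xu. Optimal investment and contingent claim valuation with exponential disutility under proportional transaction costs. arXiv:1909.06260.

[20] J.-A. Yan. Caractérisation d'une classe d'ensembles convexes de $L^1$ ou $H^1$. *Séminaire de Probabilités XIV*, Lecture Notes in Math. 784, Springer, 1980.
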